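# Minimizing a Separable Convex Function over a Finite Jump System in $O(\log|\mathcal F|+n^4\log^3 n)$ Oracle Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal F\subseteq\mathbf Z^E$ be a finite jump system, given by one of its points and a membership oracle, and let $n=|E|$. Ando, Fujishige and Naitoh minimized a separable convex function over $\mathcal F$ with at most $\sum_e\{u(e)-l(e)\}$ greedy moves, where $[l(e),u(e)]$ is the range of coordinate $e$. We give a deterministic algorithm whose total running time, with unit-cost arithmetic and oracle calls, is

$$O\Big(\sum_{e\in E}\log\big(1+\min\{u(e)-l(e),\mu\}\big)+n^4\log^3 n\Big).$$

Here $\mu$ is the $\ell_1$-distance from the given point to a nearest optimal solution. The time is also $O(\log|\mathcal F|+n^4\log^3 n)$. Apart from constant factors and the additive term, which depends on $n$ alone, the first bound is optimal in the worst case. In the same sense the second is optimal for every single $\mathcal F$, among deterministic algorithms that access the objective by comparisons.

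## 1. Introduction

Jump systems, due to Bouchet and Cunningham [4], include matroids, delta-matroids, integral bisubmodular polyhedra and the sets of degree sequences of subgraphs of a graph. We study the minimization of a separable convex function over a finite jump system $\mathcal F\subseteq\mathbf Z^E$, given a point $x^0\in\mathcal F$ and a membership oracle. Write

$$n=|E|,\quad u(e)=\max_{x\in\mathcal F}x(e),\quad l(e)=\min_{x\in\mathcal F}x(e),\quad \Phi=\max_{e\in E}\{u(e)-l(e)\},$$

and let $\mu$ be the $\ell_1$-distance from $x^0$ to a nearest optimal solution.

The main theorem of Ando, Fujishige and Naitoh [2] bounds the number of iterations of their greedy algorithm by $\sum_e\{u(e)-l(e)\}$. Minamikawa [10] refined the greedy rule so that $\mu$ iterations suffice. Shioura and Tanaka [13] obtained the polynomial time bound $O(n^4\log^2\Phi)$ by domain reduction, and solved the linear case in $O(n^2\log\Phi)$ time.

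We show that, with unit-cost arithmetic and oracle calls, the convex problem can be solved in time

$$O(L+n^4\log^3 n),\qquad L=\sum_{e\in E}\log\big(1+\min\{u(e)-l(e),\mu\}\big).\tag{1.1}$$

Thus each range in the bound of [2] is replaced by its logarithm, and all operations are counted. Beyond an overhead depending only on $n$, the algorithm spends constant time per bit of each coordinate, as binary search does over a box. The term $L\le n\log(1+\Phi)$ is unavoidable, so the deterministic worst-case complexity is $\Theta(n\log\Phi)$ once $\log\Phi\ge n^3\log^3n$. We do not claim that the overhead is optimal. The same algorithm also runs in $O(n^2\log^2n\log(2+\mu))$ time, which improves the convex bound of [13] for small ranges too.

The algorithm has two parts. The first is a scaled greedy method. It adapts Hochbaum's proximity scaling for polymatroids [8], as corrected by Moriguchi and Shioura [11], to inexact feasibility tests, which use pairwise exchanges in the manner of [13]. This part spends roughly $n^2$ operations per scale.

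The second part, our main contribution, crosses all but $O(n^2\log n)$ scales at an amortized cost of $O(n)$ each. The idea that only polynomially many scales can be eventful comes from the work of Orlin [12] and of Vavasis and Ye [14]. We also borrow the description of tangent cones by bidirected graphs from Ando and Fujishige [1], and handle these graphs as in Aspvall, Plass and Tarjan [3]. The elementary Lemmas 4.2 and 4.4(a) are close to results of Lovász [9] on jump systems and boxes.

## 2. Definitions

We assume $n\ge2$. Logarithms are binary, $\|\cdot\|$ is the $\ell_1$-norm, and dist is the $\ell_1$-distance. Put $B(x,R)=\{z:\|z-x\|_\infty\le R\}$. The restriction of $z$ to $W\subseteq E$ is $z_W$, and Co denotes the convex hull.

Let $S=\{\pm\chi_e:e\in E\}$ be the set of signed unit vectors, called *steps*, and let $e(s)$ be the coordinate of a step $s$. Put $\mathrm{St}(z,z')=\{s\in S:\langle s,z'-z\rangle>0\}$. A nonempty set $\mathcal G\subseteq\mathbf Z^E$ is a *jump system* if it satisfies:

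**(2-SA)** Whenever $z,z'\in\mathcal G$ and $s\in\mathrm{St}(z,z')$, either $z+s\in\mathcal G$, or $z+s+t\in\mathcal G$ for some $t\in\mathrm{St}(z+s,z')$.

Throughout, $\mathcal G$ is a finite jump system. Its nonempty intersections with boxes are again jump systems. An example, for $z\in\mathcal G$, is the *slice*

$$\mathcal G[z,W]=\{z'\in\mathcal G:z'_{E\setminus W}=z_{E\setminus W}\}.$$

For a step $s$ with $e(s)\in W$, let $\gamma_s(z,W)$ be the maximum of $\langle s,z'-z\rangle$ over this slice.

A *root* is a step, or a sum of two steps on different coordinates. There are $2n^2$ roots. The *capacity* $\mathrm{cap}(z,r)$ of a root $r$ at $z\in\mathcal G$ is the largest $\lambda$ such that some $z'\in\mathcal G[z,\operatorname{supp}r]$ has $\langle s,z'-z\rangle\ge\lambda$ for each step $s$ of $r$.

Our problem is

$$\mathbf P:\quad\text{minimize } w(x)=\sum_{e\in E}w_e(x(e))\ \text{ over } x\in\mathcal F,$$

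where each $w_e:\mathbf Z\to\mathbf R$ is convex. One unit of time is charged for an arithmetic operation (including rounding), a comparison, an evaluation of some $w_e$, or a membership query. The numbers $u(e)$, $l(e)$ and $\mu$ are not given.

To break ties, number the coordinates $1,\dots,n$ and add $\iota\|x-x^0\|+\sum_j\iota^{j+1}x(j)$ to $w$, with $\iota$ a positive infinitesimal. The algorithm only compares differences $w_e(\alpha)-w_e(\beta)$ with one another or with zero, so this costs constant time per comparison. From now on $w$ is the perturbed function. By Lemma 4.6 below it has a unique minimizer $\mathrm{opt}(\mathcal G)$ on each $\mathcal G$. The point $x^*=\mathrm{opt}(\mathcal F)$ solves the original problem, and $\|x^*-x^0\|=\mu$.

For $s=\sigma\chi_e$ and $j\in\mathbf Z$ define the *gain*

$$g(s,j)=w_e(\sigma(j-1))-w_e(\sigma j).$$

It is nonincreasing in $j$, and $g(-s,1-j)=-g(s,j)$. Because of the perturbation, gains are nonzero and different steps never have equal gains.

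A pair $(s,j)$ of positive gain is an *item* of $s$, and a point $z$ *meets* it if $\langle s,z\rangle\ge j$. Items are ordered by decreasing gain, with ties broken by increasing $j$. A move by one step acquires or loses exactly one item, and $w$ falls or rises by the gain of that item.

We use three published facts.

**(F1)** [4] The convex hull of a finite jump system is described by inequalities with coefficients in $\{0,\pm1\}$.

**(F2)** [5, 7] Let $Q\subseteq\mathbf Z_+^S$ be finite, nonempty and closed downwards. Suppose that for $a,b\in Q$ with $\|a\|<\|b\|$ there is $a'\in Q\setminus\{a\}$ with $a\le a'\le a\vee b$. Then $Q=\{a\in\mathbf Z_+^S:a(X)\le f(X)\ \forall X\subseteq S\}$ for an integer-valued submodular function $f$ with $f(\emptyset)=0$. All maximal vectors of $Q$ have the same norm. For $a\in Q$, the *tight* sets, those with $a(X)=f(X)$, are closed under union.

**(F3)** [6] Given $m$ sorted lists with constant-time access and an integer $U\ge2$, prefixes containing the $mU$ smallest entries can be found by comparisons in $O(m\log U)$ time.

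## 3. A Greedy Algorithm with Leaps

Let $N$ be the least power of two with $N\ge100n$. The parameters $R,\Lambda,\Delta,\delta$ below are powers of two and are at least 1.

For $z\in\mathcal G$, a root $r$ and an integer $\lambda\ge0$, the *probe* $(z,r,\lambda)$ looks for a point of $\mathcal G[z,\operatorname{supp}r]\cap B(z+\lambda r,4)$. It uses at most 81 queries and *succeeds* if there is such a point.

**Procedure Push$(\mathcal G,z,s,W,\Lambda,\eta)$**

Fix $\mathcal G'=\mathcal G[z,W]\cap B(z,\Lambda)$ and work in $\mathcal G'$. Treat each $j\in W$ in turn as follows, and then return $z$.

For $\lambda=\Lambda,\Lambda/2,\dots$, as long as $\lambda\ge8$, probe from $z$ with length $\lambda$ along $s$ and $s\pm\chi_j$ (only $s$ if $j=e(s)$). Move $z$ after each success, and continue until all these probes fail. The treatment of $j$ ends after the first level with $2n\lambda\le\eta$. If there is no such level, finish by raising $\langle s,z\rangle$ with moves of norm at most 2 on $\{e(s),j\}$ for as long as possible.

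The next procedure works in $\mathcal G=\mathcal F\cap B(x,R)$. It considers only the $2nR$ items $(s,j)$ with $-R<j-\langle s,x\rangle\le R$. Let $a_z(s)$ be the number of these items of $s$ that $z$ meets. For a vector $a$, the set $\mathcal G(a)=\{z\in\mathcal G:a_z\ge a\}$ is the intersection of $\mathcal G$ with a box. The *next item* of $s$ is its $(a(s)+1)$th.

**Procedure Scale$(x,R,\rho)$**

**S0:** Put $z\leftarrow x$, $b\leftarrow0\in\mathbf Z^S$ and $\Delta\leftarrow R$.

**S1:** Begin a *phase*: put $a\leftarrow b$ and $\eta\leftarrow\lfloor\Delta/(8n)\rfloor$, and declare all steps live.

**S2:** Declare dead every step without a next item. If no step is live, go to S4. Otherwise take the live step $s$ whose next item comes first, and put $z\leftarrow\mathrm{Push}(\mathcal G(a),z,s,E,2\Delta,\eta)$.

**S3:** If $a_z(s)\ge a(s)+\Delta$, make a *full raise*: put $b(s)\leftarrow a(s)$ and then $a(s)\leftarrow a(s)+\Delta$. Otherwise raise $a(s)$ to a value in $[a_z(s)-\eta,a_z(s)]$, found by bisection, and declare $s$ dead. Go to S2.

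**S4:** If $\Delta=1$ or $10n\Delta\le\rho$, return $z$. Otherwise halve $\Delta$ and go to S1.

**Procedure Test$(z,\rho)$** (for a power of two $\rho\ge2$)

Compute $v=\mathrm{Scale}(z,4\rho,\rho)$. Accept with output $v$ if $\|v-z\|\le2\rho$, and reject otherwise.

The last procedure treats $\mathcal F$ near $x^*$ as a translated cone. It first moves to the minimal face of that cone, and then minimizes $w$ along the face.

Let $A=A(x,R)$ be the set of roots $r$ for which the probe $(x,r,N^4R)$ in $\mathcal F$ succeeds. Let $k=k(x,R)$ be the number of coordinates occurring in these roots. For $\delta\le R/N^7$ put

$$\varepsilon=N^2\delta,\qquad \varepsilon_1=N^5\delta.$$

To *shift* $z$ by $\lambda r$, for real $\lambda\ge0$, is to replace $z$ by the outcome of the probe $(z,r,\max\{0,\lfloor\lambda\rfloor-\varepsilon_1\})$. If that probe fails, the procedure is abandoned and returns $x$.

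**Procedure Leap$(x,R,\delta)$**

**L1:** Form the digraph on $S$ with an arc $s\to t$ whenever $t-s\in A\cup2A$. If $s\to t$ is an arc, so is $-t\to-s$. Hence if $C$ is a strong component, so is $-C$. Let $M$ be the linear span of the differences of steps lying in a common component.

For components with $C\ne-C$ choose representatives $s_C\in C$ with $s_{-C}=-s_C$. Define a linear map $\pi$ by setting, for $s\in C$, $\pi(s)=s_C$ if $C\ne-C$ and $\pi(s)=0$ if $C=-C$. Let $A'$ consist of the nonzero vectors $\pi(r)$ with $r\in A$, a doubled step $2s$ being replaced by $s$.

**L2:** Number the components $1,2,\dots$ so that arcs between components go upwards, and let $\tau(s)$ be the number of the component of $s$. Define $c\in\mathbf Z^E$ by $\langle c,s\rangle=\tau(-s)-\tau(s)$. List the coordinates of the representatives as $e_1,\dots,e_m$, in order of nonincreasing $|c(e_i)|$. Let $s_i=\pm\chi_{e_i}$ satisfy $\langle c,s_i\rangle>0$, and put $E_i=\{e_i,\dots,e_m\}$.

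The *level* of a root in $A'$ is the least $i$ with $e_i$ in its support. Choose a maximal linearly independent set $T\subseteq A'$ greedily, in order of decreasing level. Let $T_i$ and $T_{\ge i}$ be its roots of level $i$ and of level at least $i$. Extend $T$ by steps to a basis of $\mathbf R^E$, and write $\alpha_r(d)$ for the coefficient of $r$ in the expansion of $d$.

**L3:** Put $z\leftarrow x$. For $i=1,\dots,m$ carry out *stage* $i$:

- (a) Compute $\lambda_r=4R-\alpha_r(z-x)$ for all $r\in T_{\ge i}$. Shift $z$ by $\lambda_rr$ for each positive $\lambda_r$, and afterwards by $|\lambda_r|(-r)$ for each negative $\lambda_r$.
- (b) If $T_i\ne\emptyset$, put $z\leftarrow\mathrm{Push}(\mathcal F,z,s_i,W_i,NR,\delta)$, where $W_i$ is the union of the supports of the roots in $T_i$.
- (c) Put $z\leftarrow\mathrm{Push}(\mathcal F,z,s_i,E_i,N^6\delta,\delta)$.

**L4:** Find a minimizer $v$ of $w$ over $\big(z+\delta(M\cap\mathbf Z^E)\big)\cap B(z,4R)$, ignoring $\mathcal F$. Write $v-z$ as a combination of at most $n$ roots in $M$ with coefficients in $[0,4R]$. Shift $z$ by each term and return $z$.

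The push in (b) is long but uses few coordinates, whereas the push in (c) uses many coordinates but is short. This is the source of the saving.

**The algorithm**

**Input:** oracles for $\mathcal F$ and $w$, and a point $x^0\in\mathcal F$.

**Output:** the optimal solution $x^*$.

**Step 0:** Run $\mathrm{Test}(x^0,\rho)$ for $\rho=2,4,16,256,\dots$, squaring each time, until it accepts. Let $x$ be its output and put $R\leftarrow\rho$.

**Step 1:** If $R\le N^7$, output $\mathrm{Scale}(x,R,0)$ and stop.

**Step 2:** Compute $k=k(x,R)$ and put

$$\ell=\left\lceil\frac{(n\log N)^2}{k+1}\right\rceil,\qquad\rho_0=\max\Big\{N^6,\frac{R}{2^\ell N}\Big\}.$$

For a power of two $\rho\in[\rho_0,R/N]$, the *trial at* $\rho$ is $\mathrm{Test}(\mathrm{Leap}(x,R,\rho/N^6),\rho)$. If the trial at $\rho_0$ accepts, let $x$ be its output, put $R\leftarrow\rho_0$ and go to Step 1.

**Step 3:** By bisection on $\log\rho$, find $\rho$ such that the trial at $\rho$ rejects, and either $\rho=R/N$ or the trial at $2\rho$ accepts. In the latter case let $x$ be the output of the accepting trial. Put $R\leftarrow\max\{1,\rho/N^{11}\}$ and $x\leftarrow\mathrm{Scale}(x,N\rho,R)$. Go to Step 1.

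(End)

The bisection in Step 3 needs no monotonicity. It keeps a rejecting lower end, and an upper end that either accepts or lies just beyond the range.

## 4. Validity of the Algorithm

**Theorem 4.1:** *At every execution of Step 1 we have $x\in\mathcal F$ and $\|x-x^*\|\le R$. The algorithm terminates with output $x^*$.*

The proof needs nothing about Leap except that it returns a point of $\mathcal F$. We begin with the geometry of a finite jump system $\mathcal G$.

**Lemma 4.2:** *Let $z,z'\in\mathcal G$.*

*(a) For $W\subseteq E$ there is $z''\in\mathcal G[z,W]$ with $\|(z''-z')_W\|\le\|(z'-z)_{E\setminus W}\|$. Consequently $\mathrm{dist}(p,\mathcal G[z,W])=\mathrm{dist}(p,\mathcal G)$ for every $p\in\mathbf R^E$ that agrees with $z$ outside $W$.*

*(b) If $\langle s,z'-z\rangle\ge\gamma$ for an integer $\gamma\ge0$, there is $z''\in\mathcal G$ with $\langle s,z''-z\rangle\in\{\gamma,\gamma+1\}$ and $\|(z''-z)_{E\setminus\{e(s)\}}\|\le\gamma$.*

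*(c) For $\sigma\in\{0,\pm1\}^E$ there is $z''\in\mathcal G$ with $\langle\sigma,z''\rangle\ge\langle\sigma,z'\rangle$ and $\langle\sigma,t\rangle\ge0$ for all $t\in\mathrm{St}(z,z'')$.*

Proof: Apply (2-SA) repeatedly. For (a), walk from $z'$ toward $z$, always with first step outside $W$. Each application reduces the deviation outside $W$ and moves by at most one unit inside $W$. The consequence follows by taking $z'$ nearest to $p$.

For (b), walk from $z$ toward $z'$ with first step $s$ until the progress is at least $\gamma$.

For (c), walk from $z'$ toward $z$ as long as a first step $s$ with $\langle\sigma,s\rangle=1$ is available. No application decreases $\langle\sigma,\cdot\rangle$. □

**Lemma 4.3:** *(a) If $e(s)\in W$ and $j\notin W$, then*
$$\gamma_s(z,W\cup\{j\})\le\gamma_s(z,W)+\gamma_s(z,\{e(s),j\}).$$

*(b) Suppose $z,z'\in\mathcal G$ differ in at most $m$ coordinates, where $2\le m\le n$, and $\langle s,z'-z\rangle\ge2(m-1)\lambda$ for an integer $\lambda\ge1$. Then $\mathrm{cap}(z,r)\ge\lambda$ for a root $r=s$ or $r=s+t$ with $t\in\mathrm{St}(z,z')$.*

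Proof: (a) Let $\gamma$ be the left side. By Lemma 4.2(b), applied in the slice, it is attained at a point whose deviations from $z$, say $p$ on $j$ and $q$ on $W\setminus\{e(s)\}$, satisfy $p+q\le\gamma$. By Lemma 4.2(a), the right side is at least $(\gamma-p)+(\gamma-q)\ge\gamma$.

(b) Restrict $\mathcal G$ to the smallest box containing $z$ and $z'$. By (a), it contains a point $z+\beta s+\beta't$ with $e(t)\ne e(s)$, $\beta\ge2\lambda$ and $\beta'\ge0$. If $\beta'\ge\lambda$, take $r=s+t$. Otherwise Lemma 4.2(a) gives $\mathrm{cap}(z,s)\ge\beta-\beta'\ge\lambda$. □

**Lemma 4.4:** *(a) If at most $m$ coordinates vary on $\mathcal G$ and $p\in\mathrm{Co}(\mathcal G)$, then $\mathcal G$ meets $B(p,2m)$. In particular $\mathrm{dist}(p,\mathcal G)\le2n^2$.*

*(b) If $0\le\lambda\le\mathrm{cap}(z,r)$, then $z+\lambda r\in\mathrm{Co}(\mathcal G[z,\operatorname{supp}r])$. If moreover $\lambda$ is an integer, the probe $(z,r,\lambda)$ succeeds.*

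*(c) For $\lambda\ge0$ we have $\mathrm{cap}(z,r)\ge\lambda-\mathrm{dist}(z+\lambda r,\mathcal G)$.*

Proof: (a) Let $z\in\mathcal G$ be nearest to $p$ in the Euclidean norm, and put $d=p-z$. Suppose $\|d\|_\infty>2m$. Then there is $\theta\ge0$ such that no $|d(e)|$ lies in $(\theta,\theta+2]$ and some $|d(e)|$ exceeds $\theta+2$. Let $\sigma(e)$ be the sign of $d(e)$ where $|d(e)|>\theta+2$, and zero elsewhere.

Since $\langle\sigma,d\rangle>0$, some $z'\in\mathcal G$ has $\langle\sigma,z'-z\rangle>0$. Lemma 4.2(c) and (2-SA) then give $z+h\in\mathcal G$ with $h=s$ or $h=s+t$, where $\langle\sigma,s\rangle=1$ and $\langle\sigma,t\rangle\ge0$. Now $\langle d,h\rangle>2$ and $\|h\|_2^2\le4$. So $z+h$ is nearer to $p$, a contradiction.

(b) The first claim is clear if $r$ is a step. Otherwise let $z'$ attain the capacity, and apply (F1) to the slice. An inequality with normal $\sigma$ and $\langle\sigma,r\rangle\le0$ holds at $z+\lambda r$ because it holds at $z$. If $\langle\sigma,r\rangle>0$, then $\sigma$ is nonnegative on both steps of $r$, and the inequality holds because it holds at $z'$. The second claim follows from (a) with $m=2$.

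(c) Apply Lemma 4.2(a) with $W=\operatorname{supp}r$. □

**Lemma 4.5:** *Push moves each coordinate by at most $\Lambda$ and raises $\langle s,z\rangle$ by at least $\min\{\gamma_s(z,W),\Lambda-1\}-\eta$, where $\gamma_s$ refers to $\mathcal G$ and the initial $z$. It takes $O\big(|W|\log(2+n\Lambda/(\eta+1))\big)$ time.*

Proof: By Lemma 4.2(b), $\mathcal G'$ permits a rise of at least $\min\{\gamma_s(z,W),\Lambda-1\}$. In the rest of the proof $\gamma_s$ refers to $\mathcal G'$ and the current $z$.

When the treatment of $j$ starts, $\gamma_s(z,\{e(s),j\})\le\Lambda$. After level $\lambda$ this quantity is below $2\lambda$, by Lemmas 4.3(b) and 4.4(b). A successful probe gains at least $\lambda-4\ge\lambda/2$, so each level takes constant time. The finishing moves, if used, take constant time and reduce the quantity to zero by (2-SA). In all cases it ends at most $\eta/n$.

Let $W'$ consist of $e(s)$ and the coordinates already treated. By Lemma 4.3(a), treating one more coordinate and adding it to $W'$ increases $\gamma_s(z,W')$ by at most $\eta/n$. Hence $\gamma_s(z,W)\le\eta$ at the end. □

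**Lemma 4.6:** *If the first item on which $z,z'\in\mathcal G$ differ is met by $z'$, then some point of $\mathcal G$ within distance 2 of $z$ has smaller $w$. Consequently the minimizer $\mathrm{opt}(\mathcal G)$ is unique, it meets the first item on which it differs from any other point of $\mathcal G$, and every other point can be improved within distance 2.*

Proof: The first item has the form $(s,\langle s,z\rangle+1)$ with $s\in\mathrm{St}(z,z')$, so the step $s$ acquires it. If (2-SA) requires a second step $t$ and $t$ loses an item, then that item belongs to $-t\ne s$, and $z,z'$ differ on it. Its gain is therefore strictly smaller. The consequences follow by comparing a minimizer with any other point. □

**Lemma 4.7:** *In the setting of Scale, the set $Q=\{a\in\mathbf Z_+^S:\mathcal G(a)\ne\emptyset\}$ satisfies the hypothesis of (F2). The unit greedy method, which scans the items in order and accepts an item of $s$ whenever $a(s)$ can be raised by one within $Q$, leads from $0$ to $a^*=a_{\mathrm{opt}(\mathcal G)}$.*

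Proof: Let $a,b\in Q$ with $\|a\|<\|b\|$, and take $z'\in\mathcal G(a)$ and $z\in\mathcal G(b)$. While $a_z(s)<a(s)$ for some $s$, apply (2-SA) from $z$ toward $z'$ with first step $s$. This acquires an item counted by $a$ and loses at most one item, so $\|a_z\wedge(a\vee b)\|$ stays at least $\|b\|$. At the end, $a_z\wedge(a\vee b)$ is the required $a'$.

The greedy vector is maximal in $Q$, so it equals $a_z$ for some $z\in\mathcal G$. If $z\ne\mathrm{opt}(\mathcal G)$, the first item on which they differ is met by $\mathrm{opt}(\mathcal G)$. The greedy method would then have accepted it. □

**Lemma 4.8:** *For $x\in\mathcal F$, Scale$(x,R,\rho)$ returns a point of $\mathcal G=\mathcal F\cap B(x,R)$ within distance $\rho$ of $\mathrm{opt}(\mathcal G)$. It takes $O\big(n^2\log n\log(2+nR/(\rho+1))\big)$ time.*

Proof: We always have $z\in\mathcal G(a)$ and $b\le a$.

First, the entry of a dead step can be raised within $Q$ by at most $2\eta$. This is clear if the step has no next item, or if $z$ meets all its items when it dies. Otherwise its last push gained at most $\Delta-1<2\Delta-1-\eta$. By Lemma 4.5, that push came within $\eta$ of the maximum over $\mathcal G(a)$, and the bisection loses at most another $\eta$. Raising all dead entries maximally, one after another, thus adds at most $4n\eta<\Delta$ in total.

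Claim: just before a full raise of $s$ we have $a(s)<a^*(s)$.

Suppose not. Let $a^\circ$ be the vector of the unit greedy method when it rejects the $(a^*(s)+1)$th item of $s$, and let $X\ni s$ be tight for $a^\circ$. That item comes no later than the next item of any live step. Hence $a^\circ\le a$ on the live steps.

Obtain $\hat a$ from $a$ by raising the dead entries maximally, and let $Y$ be the largest tight set of $\hat a$. It contains all dead steps. It does not contain $s$, because $a(s)$ can be raised by $\Delta>\|\hat a-a\|$. So $\hat a(s)$ can be raised by one within $Q$, and

$$\hat a(X\setminus Y)+1\le f(X\cup Y)-f(Y)\le f(X)-f(X\cap Y)\le a^\circ(X\setminus Y).$$

All steps of $X\setminus Y$ are live, so this is a contradiction. The claim follows.

By the claim, $b\le a^*$ throughout. At the end of a phase all steps are dead, so $\|a^*\|-\|a\|<\Delta$. Also $a(s)-b(s)<2\Delta$ for each $s$. Therefore

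$$\|a^*-b\|\le5n\Delta.\tag{4.1}$$

Since $a_z\ge b$ and $\|a_z\|\le\|a^*\|$, we obtain $\|z-\mathrm{opt}(\mathcal G)\|=\|a_z-a^*\|\le10n\Delta$. If $\Delta=1$, only full raises change $a$, so the claim gives $a\le a^*$. Then $a=a^*$ at the end, and $z=\mathrm{opt}(\mathcal G)$.

Every phase starts with $\|a^*-b\|\le10n\Delta$. This follows from (4.1), or from $\|a^*\|\le2nR$ for the first phase. A phase therefore has at most $10n$ full raises and $2n$ deaths, each costing $O(n\log n)$ by Lemma 4.5. The number of phases is $O(\log(2+nR/(\rho+1)))$. □

**Lemma 4.9:** *For $z\in\mathcal F$, Test$(z,\rho)$ takes $O(n^2\log^2n)$ time. It accepts if $\|z-x^*\|\le\rho$. Whenever it accepts, its output is within distance $\rho$ of $x^*$.*

Proof: The first two statements follow from Lemma 4.8. On acceptance, $\mathrm{opt}(\mathcal F\cap B(z,4\rho))$ is within distance $3\rho$ of $z$. All points within distance 2 of it then lie in the box, so it equals $x^*$ by Lemma 4.6. □

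Proof of Theorem 4.1: Steps 0 and 2 establish the invariant by Lemma 4.9. In Step 3 we have $\|x-x^*\|\le N\rho$ before the call to Scale, so Lemma 4.8 applies. Each return to Step 1 divides $R$ by at least $N$. The final call is exact by Lemma 4.8. □

## 5. Properties of a Leap

This section shows that a leap can miss only if one of the $2n^2$ fixed numbers $\mathrm{cap}(x^*,r)$ lies near the range of scales being crossed. Capacities now refer to $\mathcal F$.

**Theorem 5.1:** *Let $x\in\mathcal F$, $\|x-x^*\|\le R$ and $1\le\delta\le R/N^7$. Then Leap$(x,R,\delta)$ takes $O(n^2\log n+k\log(R/\delta))$ time. If, in addition,*

$$\text{no root } r \text{ satisfies }\ \delta<\mathrm{cap}(x^*,r)<2N^4R,\tag{5.1}$$

*then it returns a point within distance $N^6\delta$ of $x^*$.*

**Lemma 5.2:** *If $d=\sum_r\lambda_rr$ with linearly independent roots $r$, then $|\lambda_r|\le\|d\|$ for all $r$. The coefficients can be computed in $O(n)$ time.*

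Proof: If a coordinate $e$ occurs in just one root $r$, then $\lambda_r=\pm d(e)$ and $\|d-\lambda_rr\|\le\|d\|$. Remove $r$ and continue.

Otherwise every coordinate that occurs does so at least twice. By independence there are at least as many such coordinates as roots, so the supports form disjoint cycles. Elimination around a cycle gives $\lambda_r=\pm\lambda_r+\beta$, where $\beta$ is a signed sum of distinct entries of $d$. Independence forces the minus sign, so $\lambda_r=\beta/2$. □

In Lemmas 5.3–5.6 we assume all hypotheses of Theorem 5.1, including (5.1). Let $K$ and $K'$ be the convex cones generated by $A$ and $A'$.

**Lemma 5.3:** *(a) Every $z\in\mathcal F$ has $\mathrm{dist}(z-x^*,K)\le\varepsilon$.*

*(b) Every $d\in K$ with $\|d\|\le N^3R$ has $\mathrm{dist}(x^*+d,\mathcal F)\le\varepsilon$.*

Proof: If $r\in A$, then $x^*+N^4Rr$ is within distance $R+8$ of $\mathcal F$. Lemma 4.4(c) gives $\mathrm{cap}(x^*,r)\ge nN^3R$. Conversely, if $\mathrm{cap}(x^*,r)\ge2N^4R$, then Lemma 4.4(b),(c) give $\mathrm{cap}(x,r)\ge2N^4R-R-8\ge N^4R$, so $r\in A$. By (5.1), therefore,

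$$\mathrm{cap}(x^*,r)\le\delta\qquad(r\notin A).\tag{5.2}$$

(a) By linear programming duality the distance equals $\langle h,z-x^*\rangle$ for some $h$ with $\|h\|_\infty\le1$ that is nonpositive on $A$. Write $h=\int_0^1\sigma_\theta\,d\theta$, where $\sigma_\theta(e)$ is the sign of $h(e)$ if $|h(e)|>\theta$ and zero otherwise. For a root $r$, the inequality $\langle\sigma_\theta,r\rangle>0$ implies $\langle h,r\rangle>0$. So each $\sigma_\theta$ is nonpositive on $A$.

If the distance exceeded $\varepsilon$, some $\sigma=\sigma_\theta$ would have $\langle\sigma,z-x^*\rangle\ge4n^2\delta$. By Lemma 4.2(c) we may assume that $\sigma$ is nonnegative on $\mathrm{St}(x^*,z)$. Some step $s$ with $\langle\sigma,s\rangle=1$ has $\langle s,z-x^*\rangle\ge4n\delta$. Lemma 4.3(b) then yields a root $r$ with $\langle\sigma,r\rangle>0$ and $\mathrm{cap}(x^*,r)\ge2\delta$. This contradicts (5.2).

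(b) By Carathéodory's theorem and Lemma 5.2, $d=\sum\lambda_rr$ with at most $n$ roots of $A$ and $0\le\lambda_r\le N^3R$. Each point $x^*+n\lambda_rr$ lies in $\mathrm{Co}(\mathcal F)$ by Lemma 4.4(b), and hence so does $x^*+d$. Apply Lemma 4.4(a). □

The point that L3 approximates is

$$y=x+\pi(x^*-x).$$

**Lemma 5.4:** *We have $M\subseteq K$, $y-x^*\in M$, $\|y-x\|\le R$ and $\|c\|_\infty\le2n$. Moreover:*

*(a) Every root of $A'$ of level $i$ has $-s_i$ as one of its steps.*

*(b) Every $d\in K'$ with $\|d\|\le N^3R/2$ has $\mathrm{dist}(y+d,\mathcal F)\le\varepsilon$.*

*(c) Every $z\in\mathcal F[x,E_1]$ has $\mathrm{dist}(z-y,K')\le\varepsilon$ and $\|z-y\|\le2\langle c,y-z\rangle+5n\varepsilon$.*

Proof: Summing arcs along paths within a component gives $M\subseteq K$. The map $\pi$ does not increase norms, vanishes on $M$, and fixes the vectors supported on $E_1$. It also satisfies $d-\pi(d)\in M$ for all $d$. Since there are at most $2n$ components, the opening statements follow. So does $K'=\pi(K)\subseteq K$, and Lemma 5.3(b) gives (b).

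The vector $c$ is orthogonal to $M$, and $\langle c,t-s\rangle<0$ for every arc $s\to t$ between different components. By integrality, $\langle c,r\rangle\le-1$ for all $r\in A'$. Together with the ordering of $e_1,\dots,e_m$, this gives (a). It also gives $\|d\|\le-2\langle c,d\rangle$ for $d\in K'$.

For $z\in\mathcal F[x,E_1]$ we have $z-y=\pi(z-x^*)$. By Lemma 5.3(a), some $d\in K'$ is within distance $\varepsilon$ of $z-y$. Then

$$\|z-y\|\le\varepsilon-2\langle c,d\rangle\le\varepsilon+2\langle c,y-z\rangle+4n\varepsilon,$$

which proves (c). □

By Lemma 4.4(b),(c), shifts have the following property:

$$\text{if }\mathrm{dist}(z+\lambda r,\mathcal F)\le\varepsilon_1,\text{ the shift by }\lambda r\text{ succeeds and ends within }3\varepsilon_1\text{ of }z+\lambda r.\tag{5.3}$$

**Lemma 5.5:** *All shifts in L3 succeed, and L3 ends with $\|z-y\|\le N^3\delta$.*

Proof: For $1\le i\le m+1$ let $\mathcal F_i=\mathcal F[z,E_i]$, where $z$ is the point after $i-1$ stages and $E_{m+1}=\emptyset$. Stage $i$ moves within $\mathcal F_i$. We prove by induction that after $i-1$ stages

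$$\|z-y\|\le2nNR,\qquad\max_{z'\in\mathcal F_i}\langle c,z'\rangle\ge\langle c,y\rangle-2n\varepsilon-4n\delta(i-1).\tag{5.4}$$

For $i=1$ this holds because $\mathrm{dist}(y,\mathcal F_1)\le\varepsilon$, by Lemmas 5.4(b) and 4.2(a).

Assume (5.4) for $i$, and let $y^i$ maximize $\langle c,\cdot\rangle$ on $\mathcal F_i$. Then $\langle c,y-y^i\rangle\le3n\varepsilon$, so Lemma 5.4(c) gives

$$\|y^i-y\|\le11n\varepsilon.\tag{5.5}$$

For $i=m+1$ we have $\mathcal F_i=\{z\}$, and (5.5) gives the asserted bound.

Let $i\le m$, and choose the maximizer $y^i$ with $\langle s_i,y^i\rangle$ largest. Then $y^i$ maximizes $\langle s_i,\cdot\rangle$ on all of $\mathcal F_i$. Indeed, $|c(e_i)|$ is largest on $E_i$, so an application of (2-SA) with first step $s_i$ could not decrease $\langle c,\cdot\rangle$.

*The slice $\mathcal F_i$ lies close to $y+\operatorname{span}T_{\ge i}$.* Let $z'\in\mathcal F_i$. By Lemma 5.4(c), there is $d=\sum_{r\in A'}\beta_rr$ with all $\beta_r\ge0$ within distance $\varepsilon$ of $z'-y$. Since $z'$ agrees with $y^i$ outside $E_i$, (5.5) gives $\|d_{E\setminus E_i}\|\le12n\varepsilon$.

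Put $h=\sum_{j<i}(i-j)s_j$. By Lemma 5.4(a), $\langle h,r\rangle\le-1$ for the roots of $A'$ of level below $i$, and $\langle h,r\rangle=0$ for the others. The coefficients $\beta_r$ of the former therefore sum to at most $12n^2\varepsilon$. The latter lie in $\operatorname{span}T_{\ge i}$, so $z'-y$ is within distance $25n^2\varepsilon$ of that span. By Lemma 5.2,

$$z'-y=\sum_{r\in T_{\ge i}}\alpha_r(z'-y)\,r+q(z'),\qquad\|q(z')\|\le50n^3\varepsilon\le\varepsilon_1-\varepsilon.\tag{5.6}$$

This holds for every point of $\mathcal F_i$, however it was reached. That is why errors do not compound from stage to stage.

*Part (a).* We have $|\lambda_r|\le3nNR$. While the shifts obey (5.3), their errors total at most $3n\varepsilon_1\le R$. Every target $p$ of a shift then has $\|p-y\|\le9n^2NR$, well within the range of Lemma 5.4(b).

For a shift with $\lambda_r>0$, Lemma 5.4(c) puts $p-y$ within distance $\varepsilon$ of $K'$. Hence $\mathrm{dist}(p,\mathcal F)\le2\varepsilon$.

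For a shift with $\lambda_r<0$, all positive shifts have already been made. So $\alpha_{r'}(p-x)\ge3R$, and hence $\alpha_{r'}(p-y)\ge2R$, for every $r'\in T_{\ge i}$. Apply (5.6) to the current point $z$. It shows that $p-y-q(z)\in K'$, so $\mathrm{dist}(p,\mathcal F)\le\varepsilon_1$.

Thus (5.3) applies to every shift. After part (a),

$$2R\le\alpha_r(z-y)\le6R\quad(r\in T_{\ge i}),\qquad\|z-y\|\le13nR.$$

*Part (b).* Put $p=z-\sum_{r\in T_i}\alpha_r(z-y)r$. By (5.6), $p-y-q(z)$ is a nonnegative combination of $T_{\ge i+1}$. Hence $\mathrm{dist}(p,\mathcal F)\le\varepsilon_1$ and $\langle s_i,p-y\rangle\ge-\varepsilon_1$.

If $T_i\neq\emptyset$, Lemma 4.2(a) gives a point $z'\in\mathcal F[z,W_i]$ with $\langle s_i,z'-y\rangle\ge-2\varepsilon_1$. Also $\gamma_{s_i}(z,W_i)\le\langle s_i,y^i-z\rangle<NR-1$. By Lemma 4.5, after part (b) we have

$$\langle s_i,z-y\rangle\ge-2\varepsilon_1-\delta.$$

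This also holds if $T_i=\emptyset$, since then $p=z$.

*Part (c).* By (5.5) and the last inequality, $\gamma_{s_i}(z,E_i)\le3\varepsilon_1<N^6\delta-1$. The push therefore ends with $|z(e_i)-y^i(e_i)|\le\delta$. By Lemma 4.2(a), $\mathcal F_{i+1}$ has a point within distance $2\delta$ of $y^i$. So the maximum in (5.4) drops by at most $4n\delta$. Finally,

$$\|z-y\|\le13nR+nNR+nN^6\delta\le2nNR.$$

This proves (5.4) for $i+1$. □

The space $M$ is a direct sum of spaces on disjoint sets of coordinates. A component $C=-C$ contributes all vectors on its coordinates. A pair $C\ne-C$ contributes the vectors $\sum_{t\in C}\beta_tt$ with $\sum_{t\in C}\beta_t=0$. The decomposition required in L4 is obtained with steps in the first case, and with the roots $\pm(t-s_C)$ in the second.

**Lemma 5.6:** *All shifts in L4 succeed, and the returned point is within distance $N^6\delta$ of $x^*$.*

Proof: By Lemmas 5.4 and 5.5, at the start of L4 we have $\|z-x^*\|\le3R$ and $\mathrm{dist}(v-x^*,M)\le N^3\delta$. We show that $\|v-x^*\|_\infty\le N^4\delta$.

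Suppose $\langle s,v-x^*\rangle>N^4\delta$ for a step $s$, and let $C$ be its component. If $C=-C$, put $r=s$. Otherwise $\sum_{t\in C}t$ is orthogonal to $M$, so $\sum_{t\in C}\langle t,v-x^*\rangle\le N^3\delta$. Then some $t\in C$ has $\langle t,v-x^*\rangle\le-N^3\delta$, and we put $r=s-t$. In both cases $r$ is a root in $M$, and $v$ lies at least $N^3\delta$ beyond $x^*$ along each step of $r$.

Lemmas 5.3(b) and 4.4(c) give $\mathrm{cap}(x^*,r)\ge5$. So the probe $(x^*,r,5)$ finds a point $x^+\in\mathcal F$ that lies between 1 and 9 units beyond $x^*$ along each step of $r$.

By Lemma 4.6, the first item on which $x^*$ and $x^+$ differ is met by $x^*$. Let $g>0$ be its gain. Between these two points, some unit move along one step of $r$ raises $w$ by $g$. Every unit move along the other step, if there is one, changes $w$ by more than $-g$. By convexity, beyond $x^+$ all unit moves along the first step raise $w$ by at least $g$, and all those along the other change it by more than $-g$.

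On $\operatorname{supp}r$ the point $v-\delta r$ lies between $x^+$ and $v$. Hence $w(v-\delta r)<w(v)$. This point also lies in $B(z,4R)$, because $x^*$ and $v$ do. That contradicts the choice of $v$.

Each shift in L4 adds a vector of $M\subseteq K$ to a point of $\mathcal F$, and all targets stay within distance $(8n+4)R$ of $x^*$. By Lemma 5.3 the targets are within distance $2\varepsilon$ of $\mathcal F$, so (5.3) applies. The final distance to $x^*$ is at most $nN^4\delta+3n\varepsilon_1\le N^6\delta$. □

**Lemma 5.7:** *Whether or not (5.1) holds, Leap takes $O(n^2\log n+k\log(R/\delta))$ time.*

Proof: The set $A$, the components and their numbering take $O(n^2)$ time. The span of a set of roots splits over the connected components of their supports. Each summand is either a full coordinate space or a hyperplane with a $\pm1$ normal. If we store this description, an independence test takes $O(1)$ time and an insertion takes $O(n)$ time. So $T$ is found in $O(n^2)$ time.

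Parts (a) and (c) of a stage take $O(n\log n)$ time by Lemmas 5.2 and 4.5. Since $\sum_i|W_i|\le2|T|\le2k$, all parts (b) together take $O(k\log(R/\delta))$ time.

In L4 put $U=4R/\delta$. A coordinate of a component $C=-C$ needs one binary search over $2U+1$ values. A pair $C\ne-C$ with $|C|\ge2$ asks for integers $j_t\in[-U,U]$, for $t\in C$, with sum zero and least separable convex cost. This amounts to selecting the $|C|U$ smallest increments from $|C|$ sorted lists, so (F3) applies. At most $k$ coordinates are involved, giving $O(n+k\log U)$ time. □

Lemmas 5.5–5.7 prove Theorem 5.1.

## 6. The Main Result

Recall the quantity $L$ from (1.1) and the cost model of Section 2.

**Theorem 6.1:** *Given a point of a finite jump system $\mathcal F$, a membership oracle for $\mathcal F$, and evaluation oracles for the convex functions $w_e$, the algorithm solves Problem **P** in time*

$$O\Big(\min\big\{L+n^4\log^3n,\ \ n^2\log^2n\,\log(2+\mu)\big\}\Big).$$

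A *round* is an execution of Step 2, together with Step 3 if that follows. Call the round *long* if the trial at $\rho_0$ accepts, and *short* otherwise.

Put $H=(n\log N)^2$. Every trial has $\log(R/\delta)\le\ell+7\log N$, so it takes $O(H)$ time by Theorem 5.1 and Lemma 4.9. A long round thus takes $O(H)$ time. A short round consists of $O(\log n)$ trials and one further call to Scale of cost $O(H)$, so it takes $O(H\log n)$ time.

**Lemma 6.2:** *There are at most $2n^2$ short rounds.*

Proof: Let $R$ be the value at the start of a short round, and let $\rho$ be the value found in Step 3. The trial at $\rho$ rejects. By Theorem 5.1 and Lemma 4.9, some root $r$ satisfies

$$\rho/N^6<\mathrm{cap}(x^*,r)<2N^4R.$$

Charge the round to $r$. Every later round starts with a value $R'\le\rho/N^{11}$, for which $2N^4R'<\mathrm{cap}(x^*,r)$. Hence no root is charged twice. □

**Lemma 6.3:** *Step 0 and the long rounds take $O(L+H\log n)$ time in total.*

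Proof: We have $\mu\le\sum_e\min\{u(e)-l(e),\mu\}$, and therefore $\log(1+\mu)\le L$.

Let Step 0 make $J$ tests and end with $R=R_0$. If $J>1$, the test at $\sqrt{R_0}$ rejected, so $\mu>\sqrt{R_0}$. Hence

$$R_0\le\max\{2,\mu^2\},\qquad2^J=2\log R_0=O(1+L).$$

Since $J\le\log H+2^J/H$, Step 0 takes $O(HJ)=O(H\log n+L)$ time.

At most one long round has $\rho_0=N^6$. Every other long round lowers $\log R$ by at least $\ell$ and costs $O(H)=O((k+1)\ell)$. Charge $\ell$ to each of the $k$ coordinates occurring in $A$, and another $\ell$ to a common account. That account receives at most $\log R_0=O(1+L)$.

A coordinate $e$ occurring in $A$ has $u(e)-l(e)\ge N^4R-4\ge R$. So $e$ is charged only in rounds that start with $R\le\min\{u(e)-l(e),\mu^2\}$. Its total charge is at most $2\log(1+\min\{u(e)-l(e),\mu\})$. □

Proof of Theorem 6.1: Correctness is Theorem 4.1. The final call in Step 1 takes $O(H)$ time, so Lemmas 6.2 and 6.3 give the first bound. For the second, note that $J=O(\log R_0)$ and that there are at most $\log R_0/\log N$ rounds, each of cost $O(H\log n)$. □

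The running time can also be bounded by the number of feasible points alone.

**Corollary 6.4:** *We have $L\le2\log|\mathcal F|+O(n\log n)$. Hence the algorithm takes $O(\log|\mathcal F|+n^4\log^3n)$ time.*

Proof: Put $d_e=u(e)-l(e)$. Some point of $\mathcal F$ differs from $x^0$ by at least $d_e/2$ in coordinate $e$. By Lemma 4.3(b), there is a root $r_e$ with $e\in\operatorname{supp}r_e$ and $\mathrm{cap}(x^0,r_e)\ge\lfloor d_e/(4n)\rfloor$.

Scan the coordinates in order of nonincreasing $d_e$. Put $e$ into a set $I$ unless it occurs in $r_{e'}$ for some $e'$ already in $I$. The roots $r_e$ with $e\in I$ are linearly independent. Each excludes at most one later coordinate, so $L\le2\sum_{e\in I}\log(1+d_e)$.

Consider the points

$$x^0+5n^2\sum_{e\in I}j_er_e,\qquad j_e\in\mathbf Z,\quad0\le j_e\le d_e/(20n^4).$$

They lie in $\mathrm{Co}(\mathcal F)$ by Lemma 4.4(b) and averaging, so each is within distance $2n^2$ of $\mathcal F$. By Lemma 5.2 they are at least $5n^2$ apart. Therefore

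$$|\mathcal F|\ge\prod_{e\in I}\frac{1+d_e}{20n^4},$$

and taking logarithms completes the proof. □

Standard decision-tree counting shows that the leading terms of Theorem 6.1 and Corollary 6.4 cannot be improved by more than a constant factor.

**Theorem 6.5:** *(a) Let $d_e$ $(e\in E)$ be nonnegative integers. Every deterministic algorithm for **P** makes at least $\sum_e\log(1+d_e)\ge L$ membership queries on some instance with a linear objective and $u(e)-l(e)\le d_e$ for all $e$.*

*(b) Let $\mathcal F$ be any finite jump system, known in full. Every deterministic algorithm that accesses the objective only by three-way comparisons makes at least $\log_3|\mathcal F|$ of them for some separable convex objective.*

Proof: (a) Take $x^0=0$ and $w(x)=-\sum_ex(e)$. Let $\mathcal F$ range over the integer boxes $[0,b]$ with $0\le b(e)\le d_e$. These $\prod_e(1+d_e)$ instances have distinct unique optimal solutions, and each query has two possible answers.

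(b) Each $p\in\mathcal F$ is the unique minimizer of $\sum_e(x(e)-p(e))^2$. The decision tree therefore has at least $|\mathcal F|$ leaves. □

It remains open how far the additive term $n^4\log^3n$ can be reduced while keeping the leading term $O(L)$.

## References

[1] K. Ando and S. Fujishige: On structures of bisubmodular polyhedra. *Mathematical Programming* **74** (1996) 293–317.

[2] K. Ando, S. Fujishige and T. Naitoh: A greedy algorithm for minimizing a separable convex function over a finite jump system. *Journal of the Operations Research Society of Japan* **38** (1995) 362–375.

[3] B. Aspvall, M. F. Plass and R. E. Tarjan: A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* **8** (1979) 121–123.

[4] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics* **8** (1995) 17–32.

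[5] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications* (Gordon and Breach, 1970), pp. 69–87.

[6] G. N. Frederickson and D. B. Johnson: The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* **24** (1982) 197–208.

[7] J. Herzog and T. Hibi: Discrete polymatroids. *Journal of Algebraic Combinatorics* **16** (2002) 239–268.

[8] D. S. Hochbaum: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* **19** (1994) 390–409.

[9] L. Lovász: The membership problem in jump systems. *Journal of Combinatorial Theory, Series B* **70** (1997) 45–66.

[10] N. Minamikawa: Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids. arXiv:2206.10439 (2022).

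[11] S. Moriguchi and A. Shioura: On Hochbaum's proximity-scaling algorithm for the general resource allocation problem. *Mathematics of Operations Research* **29** (2004) 394–397.

[12] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm. *Operations Research* **41** (1993) 338–350.

[13] A. Shioura and K. Tanaka: Polynomial-time algorithms for linear and convex optimization on jump systems. *SIAM Journal on Discrete Mathematics* **21** (2007) 504–522.

[14] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* **74** (1996) 79–120.
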